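# Linear regression with known noise distribution up to a scale: The price of not knowing the scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric noise with finite Fisher information, the regression vector and the scale are orthogonal parameters, so the asymptotic gain over the ordinary least squares estimator (OLSE) does not depend on whether the scale is known. We determine how much of this principle holds uniformly in the noise density. For any design with a density on $\mathbb R^d$ and any $N$, we construct a smooth even noise density for which $d+1$ observations give the regression vector to any prescribed accuracy when the scale is known. When the scale is unknown, the OLSE is minimax, up to an arbitrarily small error, at all sample sizes from $d$ to $N$. We then take standard Gaussian covariates in fixed dimension and even noise of bounded variance, and find the largest factor by which an unknown scale can increase the sample size needed for accuracy $\delta$. Its order is $\delta^{-2}$ in general, $\log(1/\delta)/\log\log(1/\delta)$ for uniformly bounded densities, and $1$ for uniformly bounded unimodal densities.

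Keywords: linear regression, minimax lower bound, nuisance parameter, non-Gaussian noise

## 1 Introduction

### 1.1 Motivation and background

Balabdaoui and Leclerc (2025) study the model $Y=\beta^TX+s\epsilon$, where $\epsilon$ has a known even density $f$ and the scale $s$ is unknown. Under regularity conditions, they show that the asymptotic covariance of the maximum likelihood estimator (MLE) of $\beta$ is that of the OLSE multiplied by

$$\eta=\Big(\int t^2f(t)\,dt\ \int \frac{f'(t)^2}{f(t)}\,dt\Big)^{-1}\le 1 .$$

The Fisher information is block diagonal, so $\eta$ is also the bound for a statistician who knows $s$. In the limit, the whole reward of knowing $f$ is collected without knowing the scale.

One would like a finite-sample version of this statement, valid for all even densities. The value $\eta$ need not be attainable at a given sample size, even with known scale. The appropriate question is therefore whether *whatever* can be achieved with known scale can be achieved without it, from a comparable sample. Only one real parameter is missing, and it is orthogonal to $\beta$. We show that it can nevertheless cost the entire reward.

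### 1.2 Adaptation to the noise distribution: literature review

For a fixed symmetric density with finite Fisher information, even ignorance of the whole density is asymptotically free; see Stein (1956), Stone (1975) and Bickel (1982).

Finite-sample results are more recent. Gupta et al. (2022) showed that the Fisher bound for location can be far from attainable at a given sample size. Compton and Valiant (2025) showed that the two-point testing bound can be unattainable for a known symmetric density. They also proved a polynomial price for not knowing a symmetric unimodal density. Their first example involves no nuisance parameter, and in the second the unknown is a shape with many degrees of freedom.

On the positive side, Wang and Gao (2026) adapt, up to constants, to symmetric unimodal noise with monotone hazard rate in the location model. Compton and Schramm (2026) adapt in regression to mixtures of $k$ symmetric log-concave densities, at the cost of a factor $k$ times logarithms in the sample size. These results bound the price of an unknown scale within those classes. We know of no earlier determination of the worst-case price of the scale alone.

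Several of our tools have precedents. Prescribing structure on widely separated scales, so that $k$ copies of a set behave differently from $k+1$ copies, is familiar in fractal geometry; see Schmeling and Shmerkin (2010). Lemma 2 is a simple instance of almost sure injectivity of projections (Barański, Gutman and Śpiewak, 2020). The Fourier estimate in Theorem 3(ii) follows the approach of Kaufman (1968) to Marstrand's projection theorem. Lemma 3 combines selection by agreement across batches, used for instance by Compton and Schramm (2026), with the symmetry estimator of Schuster and Narvarte (1973).

### 1.3 Contributions and organization of the paper

1. For every design with a density and every $N$, we construct a smooth even noise density for which $d+1$ observations suffice with known scale, while the OLSE is nearly minimax up to sample size $N$ with unknown scale.
2. For designs with a density and a finite second moment, we construct a fixed smooth, possibly unbounded, noise density with an arbitrarily fast rate under known scale. Under unknown scale, a prescribed rate $o(n^{-1/2})$ fails along a subsequence.
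3. For standard Gaussian design in fixed dimension, we find the order of the worst-case price in sample size over three classes of even densities, with matching lower and upper bounds.

Section 2 contains the two examples and Section 3 the three orders. Notation is collected in Appendix A, and the proofs are in Appendix B.

## 2 An unknown scale can cancel the reward

### 2.1 Context and assumptions

We observe independent pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, with

$$Y_i=\beta^TX_i+s\epsilon_i .$$

Throughout, we assume:

- **(A1)** $X_i$ and $\epsilon_i$ are independent.
- **(A2)** The $X_i$ have a common Lebesgue density.
- **(A3)** The $\epsilon_i$ have a known even density $f$.

For a set $S$ of possible scales, define

$$R_n(f,\delta;S)=\inf_{\widehat\beta}\ \sup_{\beta\in\mathbb R^d,\ s\in S}\mathbb P_{\beta,s}\big(\|\widehat\beta-\beta\|>s\delta\big).$$

The infimum is over all estimators, possibly randomized, and they may depend on $f$, $\delta$ and $S$. Known scale corresponds to $S=\{1\}$.

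Let $\phi$ be the standard normal density. For $n\ge d$, let $G_n(\delta)$ be the probability that the error of the OLSE exceeds $s\delta$ when $f=\phi$. Wide Gaussian priors and Anderson's lemma give the classical identity $R_n(\phi,\delta;\{1\})=G_n(\delta)$.

### 2.2 The main example

**Theorem 1.** *Let $N\ge d+1$ and $\gamma\in(0,1)$. There is an even, positive, $C^\infty$ density $f$, equal to $\phi$ outside a compact set, with the following properties.*

1. *Variables with densities $f$ and $\phi$ can be coupled to differ by at most $\gamma$.*
2. *With known scale, $R_{d+1}(f,\gamma;\{1\})\le\gamma$.*
3. *For all $d\le n\le N$ and all $\delta>0$,*

$$G_n(\delta)-\gamma\le R_n\big(f,\delta;[1,1+\gamma]\big)\le \mathbb P_{\beta,s}\big(\|\widehat\beta_n^{\rm OLS}-\beta\|>s\delta\big)\le G_n(\delta)+\gamma .$$

The density in Theorem 1 has finite, block diagonal Fisher information for $(\beta,s)$ whenever $\mathbb E\|X\|^2<\infty$. It depends on $N$, so there is no conflict with asymptotics for a fixed regular density.

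The construction uses a long list of ever finer lattices. Each error lies extremely close to a random selection of them. The selection is tuned so that $d+1$ errors very likely share a lattice, whereas no $d+2$ of the $N$ errors do. The $d$ coordinates of $\beta$ cannot place $d+1$ residuals on a lattice by accident, so doing so identifies $\beta$. With the scale as an additional parameter, this can be done near any value of $\beta$.

### 2.3 A fixed density

**Theorem 2.** *Assume $\mathbb E\|X\|^2<\infty$. Let $r_n\downarrow0$ and $a_n\to0$ be positive sequences. There is an even, positive, $C^\infty$ density $f$, not necessarily bounded, with $\int e^{t^2/4}f(t)\,dt<\infty$ and*

$$\lim_{n\to\infty}R_n(f,r_n;\{1\})=0,\qquad \limsup_{n\to\infty}R_n\big(f,a_n/\sqrt n;[1,2]\big)=1 .$$

For example, the error can be $e^{-e^n}$ with known scale, while $1/\sqrt{n\log\log n}$ is out of reach with unknown scale.

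## 3 Quantifying the price under conditions on the noise

In this section $X\sim\mathcal N(0,I_d)$. Let $n_{\rm k}(f,\delta)$ and $n_{\rm u}(f,\delta)$ be the smallest $n\ge1$ such that $R_n(f,\delta;S)<1/4$, for $S=\{1\}$ and $S=(0,\infty)$ respectively. The price of the scale over a class $\mathcal C$ is

$$\Pi(\mathcal C,\delta)=\sup_{f\in\mathcal C}\frac{n_{\rm u}(f,\delta)}{n_{\rm k}(f,\delta)} .$$

Each density is thus compared with the best known-scale procedure for that same density. For $M\ge1$, consider:

- $\mathcal F$, the even densities with variance at most $2$;
- $\mathcal F_M$, the members of $\mathcal F$ bounded by $M$;
- $\mathcal U_M$, the members of $\mathcal F_M$ that are non-increasing on $[0,\infty)$.

**Theorem 3.** *Let $X\sim\mathcal N(0,I_d)$. As $\delta\to0$, with constants depending only on $d$ and $M$,*

$$\text{(i)}\ \ \Pi(\mathcal F,\delta)\asymp\delta^{-2},\qquad \text{(ii)}\ \ \Pi(\mathcal F_M,\delta)\asymp\frac{\log(1/\delta)}{\log\log(1/\delta)},\qquad \text{(iii)}\ \ \Pi(\mathcal U_M,\delta)\asymp1 .$$

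No smoothness or finite Fisher information is assumed. The upper bounds do not require a formula for $n_{\rm k}$: they start from an arbitrary known-scale estimator.

The upper bound in (ii) rests on an alternative. Either the fine structure of $f$ is strong enough to identify $\beta$ with unknown scale, or it is so weak that a polynomial grid of scales suffices. Searching this grid costs the stated factor.

Balabdaoui and Leclerc use unimodality to obtain a VC property in their consistency proof. Parts (ii) and (iii) show that it also has a statistical role. For bounded densities it keeps the price of the scale bounded, and this fails without it.

## 4 Conclusions

Orthogonality of $\beta$ and $s$ gives no uniform finite-sample guarantee. At worst, an unknown scale takes a problem solvable from $d+1$ observations back to the accuracy of the OLSE. For Gaussian design, a bound on the density limits the loss to slightly less than a logarithm, and unimodality then limits it to a constant.

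We have not determined the dependence of the price on $d$ and $M$, or its order for unimodal densities without a common bound. Our estimators are not claimed to be computationally efficient.

## Appendix A: Notation and a cited result

We write $\mathbf X$, $\mathbf Y$ and $\boldsymbol\epsilon$ for the design matrix, the response vector and the error vector. For a density $g$ and a scale $s$, put $g_{[s]}=s^{-1}g(\cdot/s)$. Total variation distance is denoted by $\mathrm{TV}$, and $H(p,q)=\|\sqrt p-\sqrt q\|_2$. The Hellinger bracketing number of a class $\mathcal P$ is $N_{[\,]}(u,\mathcal P)$. A compact set is *$\alpha$-thin* if it is covered by finitely many balls whose radii sum to at most $\alpha$.

We use the following consequence of Wong and Shen (1995, Theorem 1). There are universal constants $c_1,\dots,c_4>0$ such that, if $Z_1,\dots,Z_m$ are i.i.d. with density $p_0$ and

$$\int_0^{\sqrt2t}\sqrt{\log N_{[\,]}(u/c_3,\mathcal P)}\,du\le c_4\sqrt m\,t^2,$$

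then

$$\mathbb P^*\Big(\sup_{p\in\mathcal P,\ H(p,p_0)\ge t}\ \prod_{i\le m}\frac p{p_0}(Z_i)\ge e^{-c_1mt^2}\Big)\le4e^{-c_2mt^2}.\tag{1}$$

## Appendix B: Proofs

### B.1 Proofs for Section 2

A *prior* means a continuous probability density $\pi$ with compact support in $\mathbb R^d\times(0,\infty)$. Let $\mathsf Q(g_1,\dots,g_N)$ be the law of $N\ge d+1$ observations when $(\beta,s)\sim\pi$ and the errors are independent with densities $g_i$. Put $\mathsf Q(g)=\mathsf Q(g,\dots,g)$.

**Lemma 1.** *Let $g_1,\dots,g_N$ be continuous densities. If the densities $g_i^{(k)}$ converge weakly to $g_i$ for $i\le d+1$, then*

$$\mathsf Q(g_1^{(k)},\dots,g_{d+1}^{(k)},g_{d+2},\dots,g_N)\to\mathsf Q(g_1,\dots,g_N)$$

*in total variation.*

*Proof.* Let $\tilde\pi$ be the density of $(u,\lambda)=(\beta/s,1/s)$. The conditional density of the responses is

$$\int\lambda^N\tilde\pi(u,\lambda)\prod_{i\le N}g_i(\lambda y_i-u^Tx_i)\,du\,d\lambda .$$

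For almost every data set, the linear substitution $z_i=\lambda y_i-u^Tx_i$, $i\le d+1$, is invertible. The integral becomes $\int\Psi(z)\prod_{i\le d+1}g_i(z_i)\,dz$, where $\Psi$ is continuous, compactly supported and free of $g_1,\dots,g_{d+1}$. The data densities therefore converge almost everywhere, and Scheffé's lemma applies. $\square$

**Lemma 2.** *Let $\mathbf X$ have $d+1$ rows. Let $\psi(\alpha,\delta)$ be the supremum, over $z\in\mathbb R^{d+1}$ and $\alpha$-thin sets $E$, of*

$$\mathbb P\big(z+\mathbf Xb\in E\text{ for some }b\text{ with }\|b\|>\delta\big).$$

*For each $\delta>0$, $\psi(\alpha,\delta)\to0$ as $\alpha\to0$.*

*Proof.* Let $v$ be a unit normal to the range of $\mathbf X$, with a random sign. It is uniform on the sphere for Gaussian design. By (A2), its law is therefore absolutely continuous for our design.

Fix $\sigma>0$ and let $\alpha\le\sigma\delta/2$. Suppose that the event occurs and that the least singular value of $\mathbf X$ is at least $\sigma$. Then some covering ball, with center $c$ and radius $\rho$, satisfies $\|c-z\|\ge\sigma\delta/2$ and $|v^T(c-z)|\le\rho$. This confines $v$ to a deterministic set of spherical measure $O(\alpha/(\sigma\delta))$. Let $\alpha\to0$ and then $\sigma\to0$. $\square$

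**Proposition 1.** *Let $f^0=(1-w)h+wg$, where $w\in(0,1)$, $h$ is a continuous density, and $g$ is an even $C^\infty$ density with compact support. Given $N$, $\pi$ and $\alpha\in(0,1)$, there is an even $C^\infty$ density $g^*$ such that:*

- *(a) $g$ and $g^*$ admit a coupling within distance $\alpha$;*
- *(b) some $\alpha$-thin set $E\subset\mathbb R^{d+1}$ has probability at least $1-\alpha$ under $(g^*)^{\otimes(d+1)}$;*
- *(c) $\mathrm{TV}\big(\mathsf Q(f^0),\mathsf Q((1-w)h+wg^*)\big)\le\alpha$.*

*Proof.* Put $J=\lceil p^{-d-3/2}\rceil$, with $p>0$ so small that

$$(1-p^{d+1})^J\le\alpha,\qquad J(Np)^{d+2}\le\alpha/2 .\tag{2}$$

We will choose numbers $0<\rho_j\le\ell_j$ with $\ell_1\le\alpha/3$ and $\ell_{j+1}\le\rho_j/4$. Start from $\xi_0\sim g$. At step $j\le J$, independently of the past, *mark* the variable with probability $p$. If it is unmarked, set $\xi_j=\xi_{j-1}$. If it is marked, round $\xi_{j-1}$ to the nearest point of $\ell_j\mathbb Z$ and add $\rho_jU_j$, where $U_j$ is independent with an even $C^\infty$ density supported in $[-1,1]$.

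The density $g_j$ of $\xi_j$ is even and smooth. Take $g^*=g_J$. Since $|\xi_j-\xi_{j-1}|\le2\ell_j$, we have $|\xi_J-\xi_0|\le\alpha$ and $|\xi_J-\xi_j|\le\rho_j$. This proves (a). It also shows that a mark at step $j$ leaves $\xi_J$ within $2\rho_j$ of $\ell_j\mathbb Z$.

*Choice of $\ell_j$.* Put $f^j=(1-w)h+wg_j$. To compare $\mathsf Q(f^j)$ with $\mathsf Q(f^{j-1})$, condition on which errors come from $h$ and which of the others are marked at step $j$. More than $d+1$ are marked with probability at most $(Np)^{d+2}$.

As $\ell_j\to0$, the law of a marked variable converges weakly to $g_{j-1}$, whatever the choice of $\rho_j\le\ell_j$. Apply Lemma 1 to each of the finitely many configurations with at most $d+1$ marks. We can thus fix $\ell_j$ so that, for all $\rho_j\le\ell_j$,

$$\mathrm{TV}\big(\mathsf Q(f^j),\mathsf Q(f^{j-1})\big)\le(Np)^{d+2}+\alpha/(2J).$$

Summing over $j$ gives (c).

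*Choice of $\rho_j$.* Let $g$ be supported in $[-R+1,R-1]$. Let $E_j$ consist of the points of $[-R,R]^{d+1}$ within sup-distance $2\rho_j$ of $\ell_j\mathbb Z^{d+1}$. With $\ell_j$ fixed, choose $\rho_j$ so that $E_j$ is $(\alpha/J)$-thin, and put $E=\bigcup_jE_j$. By (2), $d+1$ independent chains are all marked at some common step with probability at least $1-\alpha$. This gives (b). $\square$

We also need a comparison of risks. Let $\mathsf P(f^0)$ be the law of $N$ observations with noise $f^0$ and $(\beta,s)=(0,1)$. If $\pi$ is supported in $\{\|\beta\|\le\alpha,\ 1\le s\le1+\alpha\}$, then for $n\le N$,

$$R_n(f,\delta;[1,1+\alpha])\ge R_n\big(f^0,(1+\alpha)\delta+\alpha;\{1\}\big)-\mathrm{TV}\big(\mathsf Q(f),\mathsf P(f^0)\big).\tag{3}$$

Indeed, adding $\beta_0^TX_i$ to the responses preserves total variation, and an estimate within $s\delta$ of $\beta_0+\beta$ is within $(1+\alpha)\delta+\alpha$ of $\beta_0$. Note also that $\mathrm{TV}(\mathsf Q(f^0),\mathsf P(f^0))\to0$ as the support of $\pi$ shrinks to $(0,1)$.

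**Proof of Theorem 1.** Let $\alpha\le\gamma$ be small. Write $\phi=(1-w)h+wg$ with $wg=\chi\phi$ and $w\ge1-\alpha$. Here $\chi$ is even, smooth and compactly supported, and $0\le\chi<1$. Choose $\pi$ as in (3) with $\mathrm{TV}(\mathsf Q(\phi),\mathsf P(\phi))\le\alpha$. Let $f=(1-w)h+wg^*$ be given by Proposition 1. It has the stated regularity and property 1.

With known scale and $d+1$ observations, output any $b$ such that $\mathbf Y-\mathbf Xb\in E$. The true vector qualifies with probability at least $1-(d+2)\alpha$. Conditionally on $\boldsymbol\epsilon$, some $b$ with $\|b-\beta\|>\gamma$ qualifies with probability at most $\psi(\alpha,\gamma)$. Property 2 follows for small $\alpha$.

By (3),

$$R_n(f,\delta;[1,1+\gamma])\ge G_n\big((1+\alpha)\delta+\alpha\big)-2\alpha .$$

Under the coupling, the standardized errors of the OLSE for $f$ and $\phi$ differ by at most $\alpha\sqrt n\,\|(\mathbf X^T\mathbf X)^{-1/2}\|$. This tends to zero in probability as $\alpha\to0$. Each $G_n$ is a continuous tail function, so both the lower bound and the risk of the OLSE converge to $G_n(\delta)$ uniformly in $\delta$. This proves property 3. $\square$

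**Proof of Theorem 2.** Let $g_k$ be an even smooth density supported in $\{k\le|t|\le k+1\}$. We construct

$$f=\Big(1-\sum_kw_k\Big)\phi+\sum_kw_kg_k^*$$

recursively, with $w_1=e^{-9}$ and $n_k=\lceil k/w_k\rceil$. At stage $k$, put

$$f_k^0=\Big(1-\sum_{i\le k}w_i\Big)\phi+\sum_{i<k}w_ig_i^*+w_kg_k .$$

This density has finite Fisher information. By the local asymptotic minimax theorem, there is $N_k\ge k+d$ such that $R_{N_k}(f_k^0,3\delta_k;\{1\})\ge1-1/k$, where $\delta_k=a_{N_k}/\sqrt{N_k}$. Set $w_{k+1}=w_ke^{-(k+3)^2}/N_k$.

For $N=N_k$, choose $\pi$ as in (3), with $\alpha=\min(1,\delta_k)$ and $\mathrm{TV}(\mathsf Q(f_k^0),\mathsf P(f_k^0))\le1/k$. Obtain $g_k^*$ and $E_k$ from Proposition 1, using a tolerance $\alpha_k<1/k$ such that

$$n_k^{d+1}\psi(\alpha_k,r_{n_{k+1}})\le1/k .$$

The support of $g_k^*$ lies in $\{k-1\le|t|\le k+2\}$, and $w_k\le e^{-(k+2)^2}$. Hence $f$ is smooth and has the stated exponential moment.

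The stages after $k$ change the law of $N_k$ observations by at most $2N_kw_{k+1}\to0$. By (3), $R_{N_k}(f,\delta_k;[1,2])\ge1-3/k-o(1)$.

With known scale and $n_k\le n<n_{k+1}$, output any $b$ for which some $d+1$ of the first $n_k$ residuals form a point of $E_k$. Since $n_kw_k\to\infty$, the true vector qualifies with probability tending to one. By Lemma 2 and a union bound, a vector at distance greater than $r_n\ge r_{n_{k+1}}$ qualifies with probability at most $1/k$. $\square$

### B.2 Proofs for Section 3

Put $L=\log(1/\delta)$. From now on, constants depend only on $d$ and $M$, $\delta$ is small, and $o(1)$ terms are uniform in $f$. The OLSE has mean squared error at most $2s^2d/(n-d-1)$, so

$$n_{\rm k}(f,\delta)\le n_{\rm u}(f,\delta)\le C\delta^{-2},\qquad f\in\mathcal F.\tag{4}$$

Fix $c_0>0$ so small that $N=\lfloor c_0\delta^{-2}\rfloor$ satisfies $G_N(2\delta)\ge1/2$.

**Proof of Theorem 3(i).** The upper bound follows from (4). Theorem 1 with $\gamma=\delta$ gives $f\in\mathcal F$ with $n_{\rm k}\le d+1$ and $n_{\rm u}>N$. $\square$

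**Proof of the lower bound in Theorem 3(ii).** Put $W=\delta^{-1/2}$, $\omega=3/\delta$ and $w=L/(100N)$. Define

$$q_\lambda(t)=\frac{1+\cos(\lambda\omega t)}{1+e^{-\lambda^2\omega^2W^2/2}},\qquad f=(1-w)\phi+w\,\phi_{[W]}\,q_1 .$$

Then $f\in\mathcal F_M$. Call an observation *wide* if its error comes from the second component.

*Unknown scale.* Fix $\beta$ and let $\lambda=1/s$ be uniform on $[1-\delta^{5/4},1]$. Condition on which of the $N$ observations are wide. With probability $1-o(1)$, their number $m$ is at most $L/10$.

Replace the density of $s\epsilon_i$ by $\phi_{[W]}q_\lambda$ for wide observations, and by $\phi$ for the others. This costs $O((m+\sqrt N)\delta^{5/4})=o(1)$ in total variation. Next,

$$\int\phi_{[W]}\,q_\lambda q_{\lambda'}\le1+3e^{-\omega^2W^2/8}+\tfrac12e^{-\omega^2W^2(\lambda-\lambda')^2/2}.$$

The $m$th power of the right side is $1+o(1)$ when $|\lambda-\lambda'|\ge\delta^{11/8}$, and it is always at most $2^m$. For independent $\lambda,\lambda'$, the event $|\lambda-\lambda'|<\delta^{11/8}$ has probability at most $2\delta^{1/8}$. The $\chi^2$ divergence of the mixture over $\lambda$ from $\phi_{[W]}^{\otimes m}$ is thus at most $o(1)+2\delta^{1/8}2^{L/10}=o(1)$.

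Uniformly in $\beta$, the data are therefore within $o(1)$ of the model with unit scale and noise $(1-w)\phi+w\phi_{[W]}$. This noise is a standard normal variable plus an independent variable. Hence $R_N(f,\delta;[1,2])\ge G_N(2\delta)-o(1)$, and $n_{\rm u}>N$.

*Known scale.* Let $n=\lceil C_1\delta^{-2}(\log L)/L\rceil$. With probability $1-o(1)$, the OLSE $\tilde\beta$ from $n$ observations is within $\delta\sqrt L$ of $\beta$. Take a $(\delta/10)$-net of the ball of this radius around $\tilde\beta$, with at most $CL^{d/2}$ points.

Take $n$ further observations. With probability $1-o(1)$, the rule $|Y_i-\tilde\beta^TX_i|>\sqrt W$ selects exactly the wide ones, and there are at least $nw/2\ge cC_1\log L$ of them. For a wide observation,

$$\mathbb E\cos\big(\omega(Y-b^TX)\big)=\big(\tfrac12+o(1)\big)e^{-\omega^2\|b-\beta\|^2/2}.$$

This exceeds $0.4$ if $\|b-\beta\|\le\delta/10$, and is below $0.01$ if $\|b-\beta\|>\delta$. Maximize the corresponding empirical mean over the net. For large $C_1$, Hoeffding's inequality and a union bound show that the maximizer is within $\delta$ of $\beta$ with probability $1-o(1)$. Thus $n_{\rm k}\le2n$ and $n_{\rm u}/n_{\rm k}\ge cL/\log L$. $\square$

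**Two steps common to the remaining upper bounds.** Let $f\in\mathcal F_M$.

*Normalization.* From $m\ge C$ observations, compute the OLSE $\tilde\beta$. Let $\tilde s$ be the mean absolute residual divided by $\mathbb E|\epsilon|$, which is at least $1/(4M)$. The mean absolute residual differs from $s\,m^{-1}\sum_i|\epsilon_i|$ by at most $s\|P\boldsymbol\epsilon\|/\sqrt m$. Here $P$ projects onto the range of $\mathbf X$, and $\mathbb E\|P\boldsymbol\epsilon\|^2\le2d$.

Replace all later responses by $(Y-\tilde\beta^TX)/\tilde s$. The loss is invariant under this change. By Chebyshev's inequality, with probability at least $0.99$ the new parameters satisfy

$$\|\beta\|+|s-1|\le C/\sqrt m.\tag{5}$$

We condition on such an outcome. Taking $m$ at least a large constant, we may assume $\|\beta\|\le1$ and $s\in[1/2,2]$.

*Selection among scales.* Put $n=n_{\rm k}(f,\delta)$, and let $T$ be a known-scale estimator on $n$ observations with risk below $1/4$. For $a>0$, define

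$$T_a(\mathbf X,\mathbf Y)=aT(\mathbf X,\mathbf Y/a),\qquad V_a=T_a(\mathbf X,\mathbf XB+s\boldsymbol\epsilon)-B,$$

where $B\sim\mathcal N(0,\delta^{-2}I_d)$ is independent of everything else.

**Lemma 3.** *Let $\mathcal A$ be a given finite set of scales, and suppose $\mathbb P(\|V_a\|\le4\delta)\ge2/3$ for some $a\in\mathcal A$. If $K\ge C$ and $K\log K\ge C\log|\mathcal A|$, then $2Kn$ observations give an estimator with error at most $\delta/2$, with probability at least $0.99-2K\delta$.*

*Proof.* On each batch of $n$ observations, draw $B$ and a random sign $\sigma$, and compute

$$Z_a=\sigma\{T_a(\mathbf X,\sigma\mathbf Y+\mathbf XB)-B\},\qquad a\in\mathcal A .$$

Replacing $B+\sigma\beta$ by $B$ costs at most $\delta$ in total variation. Since the noise is even, $(Z_a-\beta)_a$ is therefore within $\delta$ in law of $(\sigma V_a)_a$, with $\sigma$ independent of $(V_a)_a$. At a total cost of $2K\delta$, we assume that these laws are equal.

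Work with one coordinate of $\beta$, denoted by $\theta$. The corresponding coordinate of each $Z_a$ is symmetric about $\theta$.

Select any $a$ for which at least half of the first $K$ values lie in an interval of length $8\delta$. The scale in the hypothesis qualifies with probability at least $1-e^{-K/18}$. If every interval of length $16\delta$ has probability below $K^{-1/4}$ for a scale $a$, then $a$ qualifies with probability at most $2^KK^{-(K/2-1)/4}$. To see this, choose the subset of values and condition on one of its members. By a union bound, except with probability $1/(200d)$, the selected variable $Z$ gives mass at least $K^{-1/4}$ to some interval of length $16\delta$.

Let $\widehat P$ be the empirical law of $Z$ on the other $K$ batches. Output any $b$ with

$$\sup_t\big|\widehat P(Z\le b+t)-\widehat P(Z\ge b-t)\big|\le2K^{-1/3}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function has error at most $K^{-1/3}$, except with probability $1/(200d)$. Then $\theta$ qualifies. By symmetry about $\theta$, any qualifying $b$ satisfies

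$$\sup_t\big|\mathbb P(Z\le b+t)-\mathbb P(Z\le2\theta-b+t)\big|\le4K^{-1/3}.$$

Every half-open interval of length $2|b-\theta|$ thus has mass at most $4K^{-1/3}$. If $b\ne\theta$, it follows that

$$K^{-1/4}\le4K^{-1/3}\big(8\delta/|b-\theta|+2\big).$$

For large $K$, this gives $|b-\theta|\le\delta/(2\sqrt d)$. $\square$

**Proof of the upper bound in Theorem 3(ii).** Let $A\ge30$ be a large constant. Choose powers of two $\ell_0\in(\delta^4/2,\delta^4]$ and $\ell_1\in(\delta^A/2,\delta^A]$. For $j\ge1$, put $\ell_{j+1}=\ell_j^2$ and $u_j=\log(1/\ell_j)$. Let $f_j$ be obtained by averaging $f$ over the intervals of the grid $\ell_j\mathbb Z$.

By the variance bound, $\{f_0<\delta^5\}$ has probability $O(\delta^3)$. We will use $O(L\delta^{-2})$ observations, so at a cost $o(1)$ we may condition the errors on the complement of this symmetric set. We keep the notation $f$ and $f_j$ for the conditioned densities. The estimator $T$ now has risk at most $1/4+o(1)$.

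Put $\lambda_j=\log(f_j/f_0)$, with value $-\infty$ where $f_j=0$, and $D_j=\mathbb E\lambda_j(\epsilon)$. Then $\lambda_j\le6L$. The elementary inequality $x\log^2x\le C(1+\log_+x)(x\log x-x+1)$ gives

$$\operatorname{Var}\lambda_j(\epsilon)\le CLD_j.\tag{6}$$

We distinguish two cases, which depend only on $f$ and $\delta$.

*Case 1: $nD_j\ge u_j/100$ for some $j\ge1$.* Take $m=C_2n$ observations and put

$$\Lambda=mD_j/2,\qquad E=\Big\{z\in\mathbb R^m:\sum_i\lambda_j(z_i)\ge\Lambda\Big\}.$$

By (6) and Chebyshev's inequality, $\mathbb P(\boldsymbol\epsilon\in E)\ge0.99$ for large $C_2$. The set $E$ is a union of $\ell_j$-cubes. By Markov's inequality, it occupies at most a fraction $e^{-\Lambda}$ of each $\ell_0$-cube $Q$. Let a superscript $+$ denote enlargement by $\ell_j/m$ in the sup norm. Then $|(E\cap Q)^+|\le e^{2-\Lambda}|Q|$.

Cover $\{\|b\|\le1\}\times[1/2,2]$ by a grid of mesh $\ell_j\delta^5$, with at most $e^{2(d+1)u_j}$ points. Output $b$ from any grid point $(b,a)$ such that $(\mathbf Y-\mathbf Xb)/a\in E^+$. With probability $1-o(1)$, all $|\epsilon_i|$ and $\|X_i\|$ are at most $\delta^{-2}$. If also $\boldsymbol\epsilon\in E$, the grid point nearest to $(\beta,s)$ qualifies, by (4).

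Now fix a grid point with $\|b-\beta\|>\delta/2$. Given $\boldsymbol\epsilon$, its residuals are independent normal variables with standard deviation at least $\delta/4$. Let $\varphi$ be their joint density. The point qualifies with probability at most

$$e^{2-\Lambda}\sum_Q|Q|\sup_{Q^+}\varphi\le e^{2-\Lambda}(1+C\ell_0/\delta)^m\le e^{3-\Lambda},$$

because the sum factorizes into one-dimensional upper Riemann sums. Since $\Lambda\ge C_2u_j/200$, the union bound over the grid is $o(1)$ for large $C_2$. Hence $n_{\rm u}\le Cn$ in this case.

*Case 2: $nD_j<u_j/100$ for all $j\ge1$.* Put $F_j=f_j^{\otimes n}$ and

$$E=\Big\{z\in\mathbb R^n:\sum_i\lambda_j(z_i)\le u_j/50\ \text{ for all }j\ge1\Big\}.$$

By (6), $\mathbb P(\boldsymbol\epsilon\notin E)\le\sum_jCL/u_j\le0.01$ for large $A$. Let $\mu=f^{\otimes n}\mathbb 1_E$, and let $\mu_j$ be its average over $\ell_j$-cubes. Then

$$\|f^{\otimes n}-\mu\|_1=\|F_1-\mu_1\|_1\le0.01,\qquad0\le\mu_j\le\ell_j^{-1/50}F_0,$$

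and $\mu_j\to\mu$ in $L^1$.

Fix $j\ge1$ and an $\ell_0$-cube $Q$, of mass $p_Q$ under $F_0$. Write $\ell=\ell_j$ and $\Delta=(\mu_{j+1}-\mu_j)\mathbb 1_Q$. This function has mean zero on every $\ell$-cube, and

$$\|\Delta\|_1\le2p_Q,\qquad|Q|^{1/2}\|\Delta\|_2\le\ell^{-1/25}p_Q .$$

Let $\Delta_0$ be its Fourier projection onto $\{\|\xi\|\le\ell^{-3/4}\}$. The Poincaré inequality on cubes, whose constant does not depend on the dimension, gives

$$\|\Delta_0\|_2^2=\langle\Delta,\Delta_0\rangle\le\ell\|\Delta\|_2\|\nabla\Delta_0\|_2\le\ell^{1/4}\|\Delta\|_2\|\Delta_0\|_2 .$$

Let $\nu_\rho$ be the conditional law of $\rho\mathbf X\zeta$ given $\mathbf X$, where $\zeta\sim\mathcal N(0,I_d)$. Then

$$\mathbb E|\widehat\nu_\rho(\xi)|^2=(1+2\rho^2\|\xi\|^2)^{-d/2}.$$

For $\rho=\ell^{1/2}$ and $\|\xi\|>\ell^{-3/4}$, this is at most $\ell^{1/4}$. Plancherel's identity now gives $\mathbb E\|\Delta*\nu_\rho\|_2^2\le2\ell^{1/4}\|\Delta\|_2^2$.

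Enlarge $Q$ by $\ell_0/n$, which multiplies its volume by at most $e^2$. Use the Cauchy–Schwarz inequality inside the enlarged cube. Outside it, use $\mathbb P(\|\rho\mathbf X\zeta\|_\infty>\ell_0/n)\le dn^3\ell/\ell_0^2$. We obtain

$$\mathbb E\|\Delta*\nu_\rho\|_1\le C\big(\ell^{1/8-1/25}+n^3\ell/\ell_0^2\big)p_Q\le C\ell^{1/12}p_Q .$$

The bound remains true for larger $\rho$, because convolution contracts $L^1$. Summing over $Q$ and $j$ yields

$$\mathbb E\|(f^{\otimes n}-F_1)*\nu_\rho\|_1\le0.02+o(1)\qquad\text{for all }\rho\ge\ell_1^{1/2}.\tag{7}$$

Let $\mathcal A$ be a grid of mesh $\delta^{A+3}$ in $[1/2,2]$, and let $a$ be its point nearest to $s$. The step function $f_1$ satisfies $\int|t|\,|df_1(t)|\le C/\ell_1$. So, under $F_1$, the laws of $a\boldsymbol\epsilon$ and $s\boldsymbol\epsilon$ differ by at most $Cn|a-s|/\ell_1=o(1)$.

Write $B=B_0+B_1$, with independent Gaussian terms and $B_1=\delta^2\zeta$. Apply (7) with $\rho=\delta^2/a$ and with $\rho=\delta^2/s$. Under $f$, the laws of

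$$(B_0,\mathbf X,\mathbf XB_1+a\boldsymbol\epsilon)\quad\text{and}\quad(B_0,\mathbf X,\mathbf XB_1+s\boldsymbol\epsilon)$$

are then within $0.02+o(1)$ in total variation. With probability at least $3/4-o(1)$, we have $\|T_a(\mathbf X,\mathbf XB+a\boldsymbol\epsilon)-B_0\|\le3\delta$. This event is determined by the first triple and the randomization of $T$. Consequently,

$$\mathbb P(\|V_a\|\le4\delta)\ge0.73-o(1).$$

Since $\log|\mathcal A|\le CL$, Lemma 3 applies with $K\asymp L/\log L$. This gives $n_{\rm u}\le CnL/\log L$. $\square$

**Proof of Theorem 3(iii).** The lower bound follows from (4). For the upper bound, we show that for $m\ge C$, $Cm$ observations give an estimator $\widehat s\le2$ of the normalized scale with

$$H^2(f_{[s]},f_{[\widehat s]})\le C/m\tag{8}$$

with probability at least $0.95$. Take $m$ to be a large multiple of $n$. Then (8) makes the two $n$-fold error laws differ by at most $0.01$, so Lemma 3 applies with $\mathcal A=\{\widehat s\}$ and constant $K$. It remains to prove (8).

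*Step 1: flattening the mode.* For $\theta=(u,v)\in\mathbb R^{d+1}$, put $z_\theta(x,y)=(1+v)y-u^Tx$. By (5), the true parameter $\theta_0=(\beta/s,1/s-1)$ lies in $\Theta=\{\|\theta\|\le r\}$, where $r=C/\sqrt m$. With probability at least $0.99$, $Cm$ further observations contain $m$ with $\|X_i\|\le1$. Keep the first $m$ of these, and let $P_X$ be the conditional law of their covariates.

Put $\tau=(2d+3)r$ and write

$$f=(1-w)g+we,\qquad(1-w)g=\min\{f,f(\tau)\}.$$

Here $w\le2M\tau$, the densities $g$ and $e$ are even and unimodal, and $e$ is supported in $[-\tau,\tau]$. If $w=0$, omit $e$. Define densities $p_\theta=(1+v)g(z_\theta)$ with respect to $P_X\otimes dy$.

Since $g$ is constant on $[-\tau,\tau]$, we have the following property.

**(M)** For fixed $(x,y)$, $g(z_\theta)$ is a monotone function of $z_\theta$ over $\|\theta\|\le\tau$.

Indeed, $z_\theta\ge-\tau$ if $y\ge0$, and $z_\theta\le\tau$ if $y\le0$.

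*Step 2: local entropy.* Put $\kappa(\theta,\theta')=\|\sqrt{g(z_\theta)}-\sqrt{g(z_{\theta'})}\|_2$. The level sets of $g$ are intervals $[-b,b]$. In the variable $y$, their endpoints are $(\pm b+u^Tx)/(1+v)$. Integrating over the levels gives

$$\kappa(\theta,\theta')^2\le\|g(z_\theta)-g(z_{\theta'})\|_1\le C\|\theta-\theta'\|$$

for parameters of norm at most $1/2$.

Let $\|\theta\|\le\tau$ and $\|\Delta\|\le2r$. The substitution $t=z_\theta$ shows that $\kappa(\theta,\theta+\Delta)=(1+v)^{-1/2}\kappa(0,\Delta')$, where

$$\Delta'=\Big(\Delta_u-\frac{\Delta_v\,u}{1+v},\ \frac{\Delta_v}{1+v}\Big),\qquad\|\Delta'-\Delta\|\le Cr\|\Delta\| .$$

Hence, for $\|\theta\|,\|\theta'\|\le\tau$,

$$\kappa(\theta,\theta+\Delta)\le2\kappa(\theta',\theta'+\Delta)+C\sqrt{r\|\Delta\|}.\tag{9}$$

Suppose $\theta_0+\Delta\in\Theta$, and cut the segment from $\theta_0$ to $\theta_0+\Delta$ into $k$ equal pieces. By (M), the increments of $\sqrt{g(z_\theta)}$ along it have a common sign at each $(x,y)$. The squared $\kappa$-lengths of the pieces therefore sum to at most $\kappa(\theta_0,\theta_0+\Delta)^2$. Applying (9) to the shortest piece gives, for all $\|\theta\|\le\tau$,

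$$\kappa(\theta,\theta+\Delta/k)\le C\{\kappa(\theta_0,\theta_0+\Delta)+r\}/\sqrt k.\tag{10}$$

Fix $t\ge r$ and let $\Theta_t=\{\theta\in\Theta:H(p_\theta,p_{\theta_0})\le2t\}$. This set is compact with nonempty interior, and $\kappa(\theta_0,\cdot)\le Ct$ on it. Choose $\Delta_1,\dots,\Delta_{d+1}\in\Theta_t-\theta_0$ with the largest absolute determinant. By Cramer's rule,

$$\Theta_t\subset\theta_0+\sum_i[-1,1]\Delta_i\subset\{\|\theta\|\le\tau\}.$$

Cut this parallelepiped into $(2k)^{d+1}$ cells with edges $\Delta_i/k$. On each cell, (M) places $\sqrt{g(z_\theta)}$ between its minimum and maximum over the vertices. By (10), these two functions are at $L^2$ distance at most $Ct/\sqrt k$. The factor $\sqrt{1+v}$ varies by at most $Cr/k$ on a cell. Therefore

$$\log N_{[\,]}\big(u,\{p_\theta:\theta\in\Theta_t\}\big)\le C\log(2+t/u),\qquad u>0.\tag{11}$$

*Step 3: the estimator.* Let $\widehat\theta\in\Theta$ attain at least half the supremum of $\prod_ip_\theta(X_i,Y_i)$. With probability at least $0.99$, at most $Cmr\le m/2$ errors come from $e$. At these observations $g(z_{\theta_0})$ is maximal, so $p_\theta/p_{\theta_0}\le e^{3r}$ on $\Theta$. Together they contribute at most $e^{Cmr^2}\le C$ to the likelihood ratio.

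The other observations are i.i.d. from $p_{\theta_0}$, and their likelihood ratio at $\widehat\theta$ is thus at least a positive constant. By (11), the entropy integral in Appendix A is at most $Ct$. Apply (1) to $\Theta_t$ for $t=2^iC_3r$, $i\ge0$, and sum over $i$. For large $C_3$, we get $H(p_{\widehat\theta},p_{\theta_0})\le C_3r$, except with a further probability $0.01$.

Put $\widehat s=1/(1+\widehat v)$. Given $x$, the densities $p_{\theta_0}$ and $p_{\widehat\theta}$ are translates of $g_{[s]}$ and $g_{[\widehat s]}$. By the Hardy–Littlewood rearrangement inequality, aligning their centers does not increase their Hellinger distance. Thus $H(g_{[s]},g_{[\widehat s]})\le C_3r$.

Finally, $e$ is a mixture of centered uniform densities, so $\|e_{[s]}-e_{[\widehat s]}\|_1\le Cr$. By convexity of $H^2$,

$$H^2(f_{[s]},f_{[\widehat s]})\le H^2(g_{[s]},g_{[\widehat s]})+w\|e_{[s]}-e_{[\widehat s]}\|_1\le Cr^2 .$$

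This is (8). $\square$
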